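\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{How superior are PGMs to PDCAs?\\ Sharp sample-size thresholds in nonconvex sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For sparse regression with the trimmed $\ell_1$ penalty, Nakayama and Gotoh found experimentally that proximal gradient methods (PGMs) return better solutions than proximal DC algorithms (PDCAs), and that the line-search variant GIST is best. We prove this ranking for an $N\times p$ Gaussian design with $K\to\infty$ and $K/p\to0$. Fix any penalty parameter, and ask how many samples a method needs to recover every $K$-sparse vector from every initial point. For PDCAs no number suffices, whatever DC decomposition is used. Plain PGM with step size $1/(cL)$ has a sharp threshold at $N=(4c^2p^2K\log(p/K))^{1/3}$. GIST needs only $\Theta(K\log(p/K))$ samples. Our main theorem determines, for every step size at most one, the exact threshold at which the spurious sparse fixed points of PGM disappear. For step sizes at most $1/2$ it gives the exact phase transition for global convergence of iterative hard thresholding.

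\noindent{\bf Keywords:} Proximal gradient method, DC algorithms, Trimmed lasso, Iterative hard thresholding, Phase transition
\end{abstract}

\section{Introduction}
Variable selection under an $\ell_0$-constraint can be written exactly as a continuous problem by means of the trimmed $\ell_1$ penalty \cite{GTT}. That problem is nonconvex, so the estimate obtained depends on the algorithm. Nakayama and Gotoh \cite{NG} compared the two usual families, proximal gradient methods (PGMs) and proximal DC algorithms (PDCAs). They proved that PGMs cluster at d(irectional)-stationary points. In their experiments with large penalties, PGMs found better solutions than PDCAs, and the line-search method GIST \cite{Gong} did best.

D-stationarity remains the target of recent algorithms \cite{FY,GH,LHP}, but it cannot account for this ranking. Plain PGM, GIST and the enhanced PDCA of \cite{LZ} all attain it. The existing statistical guarantees for the trimmed penalty do not separate the methods either: they take the penalty parameter at the noise level \cite{Yun}, or assume that a point of small objective value is already available \cite{ABN}.

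We compare the methods by the number of samples they need to reach the \emph{global} minimizer from every initial point. Our contributions are the following (see Table \ref{tbl}).
\begin{itemize}
\item For each step size $1/\eta\le1$, we show that spurious $K$-sparse fixed points of PGM disappear exactly at $N=4K\log(p/K)/\Psi(\eta)$, where $\Psi$ is the explicit function \eqref{eq:Psi} (Theorem \ref{thm:main}).
\item For the step size dictated by the global Lipschitz constant, this gives a cube-root law (Corollary \ref{cor:pgm}). The textbook step size thus costs a factor of order $(p/(K\log(p/K)))^{2/3}$ in \emph{sample size}. The same law holds, with a sharp signal-dependent constant, for a signal chosen independently of the design (Theorem \ref{thm:fixed}).
\item GIST, with the parameters used in \cite{NG}, is a global method under a restricted isometry condition. This holds for every penalty parameter above the noise level and every initial point, sparse or not (Theorem \ref{thm:gist}). PDCAs have traps at every sample size (Proposition \ref{prop:dca}).
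\end{itemize}

\begin{table}[h]
\begin{center}
\caption{Samples needed to recover all $K$-sparse vectors from all initial points}\label{tbl}
\begin{tabular}{l||c|c}
\hline
method & sample size & result\\ \hline
PDCA, PDCAe & none suffices & Proposition \ref{prop:dca}\\
PGM, $\eta=cL$ & $(4c^2p^2K\log(p/K))^{1/3}$, sharp & Corollary \ref{cor:pgm}\\
PGM, constant $\eta\ge2$ $^\dagger$ & $4K\log(p/K)/\Psi(\eta)$, sharp & Theorem \ref{thm:main}\\
GIST & $\Theta(K\log(p/K))$ & Corollary \ref{cor:gist}\\ \hline
\end{tabular}

\smallskip
{\scriptsize $^\dagger$For $K$-sparse initial points and a large penalty parameter. The other rows hold for each $\lambda>0$.}
\end{center}
\end{table}

With a large penalty, PGM becomes iterative hard thresholding (IHT) \cite{BD}, whose fixed points are the $L$-stationary points of Beck and Eldar \cite{BE}. The closest earlier work concerns this case. Restricted isometry conditions are known for IHT with fixed or adaptive steps \cite{BD,BD2,ZL}. For Gaussian designs, Blanchard et al.\ \cite{BCTT} turned such conditions into sufficient sample sizes, and Cartis and Thompson \cite{CT} improved these for a fixed signal by analyzing fixed points. Gamarnik and Zadik \cite{GZ} located a related transition for swap-based local search up to constant factors. For $\ell_1$ minimization the exact uniform threshold is $2eK\log(p/K)$ \cite{DT}. We know of no earlier matching necessary and sufficient condition for IHT. The main difficulty is necessity, since exact fixed points have to be built from exponentially rare sets of columns.

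Section \ref{sec:form} states the problem and Section \ref{sec:alg} recalls the algorithms. Section \ref{sec:pgm} proves the thresholds for PGM, Section \ref{sec:gist} treats GIST, and Section \ref{sec:end} concludes. The Appendix contains the remaining proofs.

\section{Formulation and motivation}\label{sec:form}
Let $A\in\R^{N\times p}$ have columns $a_j$, and let $T_K(x)$ be the sum of the $p-K$ smallest of $|x_1|,\dots,|x_p|$. For $\lambda>0$ we consider
\begin{equation}\label{eq:F}
\underset{x}{\mbox{minimize}}\quad F(x):=f(x)+\lambda T_K(x),\qquad f(x):=\tfrac12\|Ax-b\|^2 .
\end{equation}
Put $G(x):=-\nabla f(x)=A^\top(b-Ax)$ and $L:=\|A\|^2$. A vector is $K$-sparse if it has at most $K$ nonzero entries. If $b=Ax^*$ with $x^*$ $K$-sparse, and any $2K$ columns are linearly independent, then $x^*$ is the unique global minimizer.

\begin{definition}
Fix $\lambda>0$. A method is \emph{globally successful} on $A$ if, for every $K$-sparse $x^*$ and every $x_0\in\R^p$, each sequence that it generates for \eqref{eq:F} with $b=Ax^*$ converges to $x^*$.
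\end{definition}

All asymptotic statements refer to the following setting, and ``w.h.p.'' means with probability tending to one.

\begin{assumption}\label{ass}
The entries of $A$ are independent $\mathcal N(0,1/N)$. We have $K\to\infty$, $K/p\to0$ and $N\ge c_0K\ell$, where $\ell:=\log(p/K)$ and $c_0>0$ is an arbitrary constant.
\end{assumption}
We write $v:=4K\ell/N$, so that $v=O(1)$. For an index set $U$, let $\Gamma_U:=A_U^\top A_U$, and let $\alpha_U$ and $\beta_U$ be its largest and smallest eigenvalues. The restricted isometry constants are $\delta_k:=\max_{|U|\le k}\|\Gamma_U-I\|$.

The singular values of a standard Gaussian $n\times k$ matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ \cite{DS}. Union bounds give the following standard facts, each valid w.h.p.
\begin{enumerate}
\item[(G1)] $\delta_k=O(\sqrt{k\log(ep/k)/N})$ for $k=O(K)$.
\item[(G2)] Let $\Pi$ be an orthogonal projector of rank at most $2K$ that is independent of a family of columns. Then $\|\Pi A_B\|\le\sqrt{2|B|\ell/N}+O(\sqrt{K/N})$ for all sets $B$ of at most $K$ of these columns. (Use $\log\binom pm\le m\ell+K$ for $m\le K$.)
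\item[(G3)] $(1-o(1))\,p/N\le L\le(1+o(1))(1+\sqrt{p/N})^2$. (The lower bound is $L\ge\|A\|_F^2/N$.)
\end{enumerate}

\section{Existing algorithms}\label{sec:alg}
\subsection{PGM and GIST}
Both methods iterate
\begin{equation}\label{eq:pgm}
x_{t+1}\in\Prox_{\lambda T_K/\eta_t}\big(x_t+G(x_t)/\eta_t\big).
\end{equation}
The proximal mapping keeps $K$ entries of largest magnitude and soft-thresholds the others at level $\lambda/\eta_t$ \cite{LL}. \emph{Plain PGM} uses $\eta_t=cL$ with a constant $c>1$; in \cite{NG}, $c=1.1$.

\emph{GIST} starts from the Barzilai--Borwein quotient $\|A(x_t-x_{t-1})\|^2/\|x_t-x_{t-1}\|^2$, clipped to $[\underline\eta,\overline\eta]$. It multiplies this value by $\rho$ until the trial point satisfies
\begin{equation}\label{eq:ls}
F(x_{t+1})\le\max_{t-r<i\le t}F(x_i)-\tfrac{\sigma\eta_t}{2}\|x_{t+1}-x_t\|^2 .
\end{equation}
We take the quotient to be $1$ when $t=0$ or $x_t=x_{t-1}$, and we ignore stopping rules. We assume $1<\rho\le2$, $0<\sigma\le0.01$, $r\ge1$ and $0<\underline\eta\le1\le\overline\eta$, which covers the choices in \cite{NG}.

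Call $x$ an \emph{$\eta$-fixed point} if \eqref{eq:pgm} holds with $x_{t+1}=x_t=x$ and $\eta_t=\eta$. By the form of the proximal mapping, this means that for $G=G(x)$ and some set $S$ of size $K$,
\begin{equation}\label{eq:fix}
G_S=0,\qquad G_j\in\lambda\,\partial|x_j|\quad\text{and}\quad|x_j|+|G_j|/\eta\le\min_{i\in S}|x_i|\quad(j\notin S).
\end{equation}
The set of $\eta$-fixed points therefore grows with $\eta$. For large $\lambda$, all of them are $K$-sparse \cite{ABN,YG}. We use three more facts.
\begin{enumerate}
\item[(P1)] If any $K$ columns are linearly independent, then $F$ has bounded level sets. Indeed, $T_K$ bounds the $p-K$ smallest entries, and then $f$ bounds the others.
\item[(P2)] For a bounded sequence of plain PGM or GIST, $\eta_t$ is bounded, $F(x_t)\le F(x_0)$, and $x_{t+1}-x_t\to0$. If $(x,\eta)$ is an accumulation point of $(x_t,\eta_t)$, then $x$ is an $\eta$-fixed point \cite[Section 3.1 and proof of Theorem 4.3]{NG}.
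\item[(P3)] If $x_t$ is $K$-sparse and $\|G(x_t)\|_\infty\le\lambda$, then at most $K$ entries of the argument in \eqref{eq:pgm} exceed $\lambda/\eta_t$ in magnitude. The step is then the hard thresholding $H_K$, which sets all but $K$ largest entries to zero.
\end{enumerate}

\subsection{PDCA and its extensions}
Write $\lambda T_K=g_1-g_2$ with finite convex $g_1,g_2$. The usual choice is $g_1=\lambda\|\cdot\|_1$. PDCA \cite{GTT} and its extrapolated version PDCAe \cite{WCP} iterate
\begin{equation}\label{eq:dca}
x_{t+1}=\Prox_{g_1/\eta}\big(y_t+(G(y_t)+\xi_t)/\eta\big),\qquad \xi_t\in\partial g_2(x_t),
\end{equation}
where $y_t=x_t+\mu_t(x_t-x_{t-1})$, $\mu_t\in[0,1]$ and $x_{-1}=x_0$. Unlike \eqref{eq:pgm}, this iteration cannot leave a local minimizer, however long its step. That makes its failure easy to prove.

\begin{proposition}\label{prop:dca}
Let $A$ be Gaussian with any $N,p>K$. Let $b=Ax^*$, where $x^*$ is fixed and has support $S^*$ of size $K$. Almost surely the following holds for every $S\ne S^*$ of size $K$. Put $M=S^*\setminus S$, and let $x^S$ minimize $f$ over vectors supported in $S$. If
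\[
\lambda>\|A_Mx^*_M\|\max_j\|a_j\|,
\]
then $x^S\neq x^*$ is a strict local minimizer of $F$. It is a fixed point of \eqref{eq:dca} for every decomposition, every $\eta>0$ and every choice of subgradient. In particular, \eqref{eq:dca} is not globally successful for any $\lambda>0$.
\end{proposition}
\begin{proof}
Given $A_S$, the vector $x^S_S$ is a nondegenerate Gaussian, so it has no zero entry. Hence $T_K(x)=\|x_{S^c}\|_1$ near $x^S$. We have $G_S(x^S)=0$, and $\|b-Ax^S\|\le\|A_Mx_M^*\|$ gives $\|G(x^S)\|_\infty<\lambda$. So $x^S$ is the unique minimizer of the convex function $f+\lambda\|x_{S^c}\|_1$.

For $\xi\in\partial g_2(x^S)$, the convex function $f+g_1-g_2(x^S)-\langle\xi,\cdot-x^S\rangle$ majorizes $F$ and agrees with it at $x^S$. Thus $x^S$ minimizes it, which is the fixed-point condition. For the last claim, scale $x^*$ down.
\end{proof}

For large $\lambda$, each of the $\binom pK-1$ wrong supports is thus a trap. The enhanced method of \cite{LZ} also stays at $x^S$ if its active-set tolerance is below $\lambda\min_{i\in S}|x_i^S|$, since only one piece of $g_2$ is then active.

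\begin{remark}
Tuning $\lambda$ to the signal replaces traps by slow convergence. Let $x_{\min}$ be the smallest nonzero $|x_i^*|$, and let $R=\|x^*\|/x_{\min}$. Taking $|M|=1$ shows that w.h.p.\ there are traps whenever $\lambda>2x_{\min}$.

Suppose instead that $\lambda\le2x_{\min}$ and $N\le p/2$. Run \eqref{eq:dca} from $x_0=0$ with the usual decomposition and $\eta=L$, and let $\Pi$ project onto $\ker A$. Since $\Pi G=0$, each iteration increases $\|\Pi(x_{t+1}-x_t)\|$ by at most $2\lambda\sqrt p/L$. So $\|\Pi x_t\|\le t(t+1)\lambda\sqrt p/L$, whereas $\|\Pi x^*\|\ge0.7\|x^*\|$ w.h.p. Halving the initial error therefore requires $t+1\ge(LR/(10\sqrt p))^{1/2}$. Under Theorem \ref{thm:gist}(c) below, GIST reaches error $x_{\min}/2$ in $O(\log 2R)$ iterations.
\end{remark}

\section{PGM's convergence to the global minimizer}\label{sec:pgm}
\subsection{The threshold for a given step size}
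Let $\psi(t):=t-1-\log t$, and define
\begin{equation}\label{eq:Psi}
\Psi(\eta):=\min_{\alpha,\beta>0}\Big\{\psi(\alpha)+\psi(\beta):\ \frac1\beta-\frac1\alpha\ge\frac2\eta\Big\},\qquad N^*(\eta):=\frac{4K\ell}{\Psi(\eta)} .
\end{equation}
A minimizer has $\beta\le1\le\alpha$ and makes the constraint tight. The function $\Psi$ is a continuous decreasing bijection of $(0,\infty)$. Since $\psi(1+t)\sim t^2/2$, we have $\eta^2\Psi(\eta)\to1$ as $\eta\to\infty$. Numerically, $N^*(1)\approx9.7K\ell$ and $N^*(2)\approx23.6K\ell$. The choice $\alpha=1$, together with $\log(1+\Delta)\le\frac12(\Delta+\frac{\Delta}{1+\Delta})$, gives
\begin{equation}\label{eq:Psib}
\Psi(2/\Delta)\le\frac{\Delta^2}{2+2\Delta}\qquad(\Delta>0).
\end{equation}

We need three lemmas. The first is deterministic, and we state it with noise for use in Section \ref{sec:gist}. Given a set $S^*$ of size $K$, let $x^\circ$ minimize $f$ over vectors supported in $S^*$, and put $\omega:=\|G(x^\circ)\|_\infty$. If $b=Ax^*$ with $\supp x^*\subset S^*$, then $x^\circ=x^*$ and $\omega=0$. For a pair $(x,S)$ satisfying \eqref{eq:fix}, we write
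\begin{equation}\label{eq:not}
J=S\setminus S^*,\quad M=S^*\setminus S,\quad m=|J|=|M|,\quad h=x^\circ-x,\quad\theta=\|G\|_\infty .
\end{equation}

\begin{lemma}\label{lem:rip}
Suppose that $\delta:=\delta_{4K}\le1/10$ and $\lambda\ge4\omega$, and let $x$ be an $\eta$-fixed point.
\begin{enumerate}
\item[(a)] The set $E:=\{j\notin S\cup S^*:|G_j|=\lambda\}$ has at most $41\delta^2m$ elements, and $\supp x\subset S\cup S^*\cup E$.
\item[(b)] If also $\eta\ge1$, $\delta\le1/(10\eta)$ and $\lambda\ge4\eta\omega$, then $\supp x\subset S$ and $\|h\|\le5\eta\omega\sqrt m$.
\end{enumerate}
\end{lemma}

The second lemma says that the two extreme eigenvalues share one large-deviation budget.

\begin{lemma}\label{lem:spec}
If $k=(2+o(1))K$, then w.h.p.\ $\psi(\alpha_U)+\psi(\beta_U)\le(1+o(1))v$ for all $U$ of size $k$.
\end{lemma}

The third is a converse. Any pair $(\alpha,\beta)$ within the budget can be planted in $A$, with prescribed eigenvectors, by a negligible perturbation.

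\begin{lemma}\label{lem:plant}
Let $K\ge k_1\ge k_2\ge1$, and let $\alpha,\beta>0$ satisfy $N(\psi(\alpha)+\psi(\beta))\le4k_2\log(p/2K)$. For disjoint sets $J,M$ of sizes $k_1,k_2$, put
\[
\Gamma^{J,M}:=I+W(\Sigma-I)W^\top,\qquad W:=\Big[\frac{\one_J}{\sqrt{k_1}},\frac{\one_M}{\sqrt{k_2}}\Big],\qquad
\Sigma:=\frac12\begin{pmatrix}\alpha+\beta&\alpha-\beta\\ \alpha-\beta&\alpha+\beta\end{pmatrix}.
\]
Then $A$ can be coupled with a random triple $(J,M,A')$ such that $\E\|A-A'\|_F^2=O(v/\sqrt\ell)$ and, given $(J,M)$, the rows of $A'$ are independent $\mathcal N(0,\Gamma^{J,M}/N)$.
\end{lemma}
The proofs are in Sections \ref{app:rip}--\ref{app:plant}. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, fix $\gamma\in(0,1)$, and let $\eta\ge1$, possibly depending on $p$. Each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] Let $N\ge(1+\gamma)N^*(\eta)$. For all $\lambda>0$ and all $K$-sparse $x^*$, the only $K$-sparse $\eta$-fixed point for $b=Ax^*$ is $x^*$. If $\eta\to\infty$, there is no other $\eta$-fixed point of any sparsity.
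\item[(b)] If in addition $\eta\ge2$, then \eqref{eq:pgm} with $\eta_t=\eta$ converges to $x^*$ from every $K$-sparse $x_0$, for all $\lambda\ge2\|Ax_0-b\|$.
\item[(c)] Let $N\le(1-\gamma)N^*(\eta)$. For every $\lambda>0$ there are a $K$-sparse $x^*$ and a vector $\bar x\ne x^*$, with support $S$ of size $K$, such that $\|\bar x-x^*\|\ge\|x^*\|/2$ and, for $b=Ax^*$,
\begin{equation}\label{eq:strict}
G_S(\bar x)=0,\qquad\|G(\bar x)\|_\infty<\min\Big\{\lambda,\ \eta\min_{i\in S}|\bar x_i|\Big\}.
\end{equation}
In particular, \eqref{eq:pgm} with $\eta_t=\eta$ never leaves $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $S^*\supset\supp x^*$ of size $K$. Let $x$ be an $\eta$-fixed point, use the notation \eqref{eq:not}, and put $D=\supp x\setminus(S\cup S^*)$. If $x$ is $K$-sparse, then $D=\emptyset$, and we set $\tau=0$. If $\eta\to\infty$, then $v\to0$, so (G1) and Lemma \ref{lem:rip}(a) give $|D|\le\tau m$ for a deterministic $\tau=o(1)$.

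We have $v\le\Psi(\eta)/(1+\gamma)$ and $\Psi(\eta\sqrt{1+\tau})=(1-o(1))\Psi(\eta)$. By Lemma \ref{lem:spec} and the definition of $\Psi$,
\begin{equation}\label{eq:spread}
\frac1{\beta_U}-\frac1{\alpha_U}<\frac{2}{\eta\sqrt{1+\tau}}
\end{equation}
for all $U$ of size $\lfloor(2+\tau)K\rfloor$. By interlacing, this also holds for smaller sets.

Take $U=S\cup S^*\cup D$. Then $h$ is supported in $U$, so $h_U=\Gamma_U^{-1}G_U$. Also $G_U$ is supported in $M\cup D$. An off-diagonal block of a symmetric matrix has norm at most half the spread of its eigenvalues. Since $|h_j|=|x_j|\ge\theta/\eta$ on $J$, we obtain
\[
\frac{\theta\sqrt m}{\eta}\le\|h_J\|\le\frac12\Big(\frac1{\beta_U}-\frac1{\alpha_U}\Big)\theta\sqrt{(1+\tau)m}.
\]
By \eqref{eq:spread}, $\theta m=0$. Hence $G_U=0$ and $h=0$.

(b) For $|U|=2K$, Lemma \ref{lem:spec} and \eqref{eq:Psib} give $\psi(\alpha_U)<\Psi(2)\le1/4<\psi(2)$. Thus $\bar\alpha:=\max_{|U|=2K}\alpha_U<2\le\eta$. If $x_t$ is $K$-sparse and $f(x_t)\le f(x_0)$, then (P3) applies, so $x_{t+1}$ is $K$-sparse and
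\[
f(x_{t+1})\le f(x_t)-\tfrac12(\eta-\bar\alpha)\|x_{t+1}-x_t\|^2 .
\]
By induction this holds for all $t$. The sequence is bounded by (P1), and its steps tend to zero. Every accumulation point is therefore a $K$-sparse $\eta$-fixed point, and (a) applies.

(c) Fix a small $\varepsilon>0$. The constants in $O(\cdot)$ below depend only on $c_0$, and $p$ is large in terms of $\varepsilon$.

\emph{Step 1: parameters.} Define $\Delta$ by $\Psi(2/\Delta)=(1-2\varepsilon)v$, and let $(\alpha,\beta)$ be a corresponding minimizer in \eqref{eq:Psi}. Then $1/\beta-1/\alpha=\Delta$, and $\alpha,\beta$ are bounded away from $0$ and $\infty$. By \eqref{eq:Psib}, $\Delta^2\ge v$.

For small $\varepsilon$ we have $\Psi(2/\Delta)\ge(1+\gamma/2)\Psi(\eta)$. On $[1/2,\infty)$, $\log\Psi$ is a uniformly continuous function of $\log\eta$. Hence, for some $\gamma'>0$ depending only on $\gamma$,
\begin{equation}\label{eq:m1}
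\eta\Delta/2\ge1+\gamma'.
\end{equation}
Put $\nu^2:=v(1/\alpha+1/\beta)/4$. Using \eqref{eq:Psib} and $1/\alpha+1/\beta\le2+\Delta$, then $\Delta\ge2/\eta$, and then $\eta\ge1$, we get
\begin{equation}\label{eq:m2}
(1-2\varepsilon)\nu^2\le\frac{\Delta^2}4\cdot\frac{2+\Delta}{2+2\Delta}\le\frac{\Delta^2}4\cdot\frac{\eta+1}{\eta+2}\le\frac23\Big(\frac{\eta\Delta}2\Big)^2 .
\end{equation}

\emph{Step 2: planting.} Let $d=\lceil\varepsilon^4K\rceil$. Apply Lemma \ref{lem:plant} with $k_1=K-d$ and $k_2=\lfloor(1-\varepsilon)K\rfloor$, and put $V=J\cup M$. W.h.p.\ $\|A-A'\|=o(\sqrt v)$, and the Gram matrix of $A'_V$ is within $O(\sqrt{K/N})=o(\sqrt v)$ of $\Gamma^{J,M}_{VV}$.

Given $(J,M)$, the other columns of $A'$ are independent of $A_V'$. So (G2) applies to them, with $\Pi$ the projector onto the range of $A'_V$. Since $\sqrt{2d\ell/N}\ge\varepsilon^2\sqrt{v/2}$, errors of size $o(\sqrt v)$ can be absorbed when we return to $A$. Thus, for all $C\subset V^c$ of size $d$ and all $w\in\R^V$,
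\begin{equation}\label{eq:cross}
\|A_C^\top A_Vw\|\le(1+o(1))\sqrt{2d\ell/N}\,\|A_Vw\| .
\end{equation}
Moreover $\delta_d=O(\varepsilon^2\sqrt v)$ by (G1). For every such $C$ and $U=V\cup C$ it follows that
\begin{equation}\label{eq:gram}
\|\Gamma_U-\Gamma_{UU}^{J,M}\|=O(\varepsilon^2\sqrt v).
\end{equation}

\emph{Step 3: the error vector.} Minimize $q(h):=\frac12\|Ah\|^2-\langle\one_M,h\rangle$ jointly over such sets $C$ and vectors $h$ supported in $U=V\cup C$. By \eqref{eq:gram} the minimum is attained. For a minimizer, $G:=A^\top Ah$ equals $1$ on $M$ and $0$ on $S:=J\cup C$. Note that $|S|=K$.

The vector $h^0:=(\Gamma^{J,M})^{-1}\one_M$ equals $-\frac\Delta2\sqrt{k_2/k_1}$ on $J$, equals $\frac12(1/\alpha+1/\beta)$ on $M$, and vanishes elsewhere. By \eqref{eq:gram}, $\|h-h^0\|=O(\varepsilon^2\sqrt{vK})$. As $\Delta^2\ge v$, the set
\[
J':=\{j\in J:|h_j-h^0_j|>\varepsilon\Delta\}
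\]
has $O(\varepsilon^2K)$ elements.

\emph{Step 4: a bound on every other entry of $G$.} Take $i\in C$ and $j\notin U$. The vector $h-h_ie_i+te_j$ is admissible in Step 3, so
\[
0\le tG_j+\tfrac12(1+\delta_2)(t^2+h_i^2)\qquad\text{for all }t\in\R .
\]
Hence $|G_j|\le(1+\delta_2)\min_{i\in C}|h_i|\le(1+O(\varepsilon))\|h_C\|/\sqrt d$. From $G_C=0$ we have $\Gamma_Ch_C=-A_C^\top A_Vh_V$. Also $\|A_Vh_V\|^2\le(1+O(\varepsilon))K(1/\alpha+1/\beta)/2$ by Step 3. Now \eqref{eq:cross} gives $\|h_C\|/\sqrt d\le(1+O(\varepsilon))\nu$. Therefore
\begin{equation}\label{eq:Ginf}
\|G\|_\infty\le\max\{1,(1+O(\varepsilon))\nu\}.
\end{equation}

\emph{Step 5: the signal.} Let $\bar x$ equal $-h$ on $J\setminus J'$, equal $\Delta/2$ on $J'\cup C$, and vanish elsewhere. Put $x^*=\bar x+h$. This vector is supported in $M\cup J'\cup C$, so it is $K$-sparse for small $\varepsilon$. For $b=Ax^*$ we have $G(\bar x)=G$, and $\min_{i\in S}|\bar x_i|\ge(1-O(\varepsilon))\Delta/2$. By \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:Ginf}, $\|G\|_\infty<\eta\min_{i\in S}|\bar x_i|$ for small $\varepsilon$. Furthermore $\|x^*\|\le\|h\|+O(\varepsilon\sqrt K)\le2\|h\|$. Scaling $\bar x$ and $x^*$ by a common factor makes $\|G\|_\inf<\lambda$, where $\|\cdot\|_\inf$ is again the maximum norm.
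\end{proof}

\subsection{Plain PGM}
Since $L\approx p/N$ when $N=o(p)$, the step size of plain PGM itself depends on the sample size.

\begin{corollary}\label{cor:pgm}
Fix $c>1$ and $\gamma\in(0,1)$, let $\lambda>0$ be arbitrary, and put
\[
N_{\rm PGM}:=\big(4c^2p^2K\log(p/K)\big)^{1/3}.
\]
If $N\ge(1+\gamma)N_{\rm PGM}$, then w.h.p.\ plain PGM is globally successful. If $N\le(1-\gamma)N_{\rm PGM}$, then w.h.p.\ there is a $K$-sparse signal for which plain PGM converges, from a nonempty open set of initial points, to a point of relative error at least $1/2$.
\end{corollary}
\begin{proof}
Let $\hat\eta=cp/N_{\rm PGM}$. Since $K\ell=o(p)$, we have $\hat\eta\to\infty$ and $N^*(\hat\eta)=(1+o(1))N_{\rm PGM}$.

In the first case, (G3) gives $cL\le\hat\eta$. By Theorem \ref{thm:main}(a), $x^*$ is the only $cL$-fixed point, and (P1) and (P2) give convergence.

In the second case, $cL\ge\hat\eta$, so Theorem \ref{thm:main}(c) gives \eqref{eq:strict} with $\eta=cL$. The inequality there is strict. Near $\bar x$, the iteration therefore sets $x_{S^c}$ to zero and takes a gradient step on $S$. On vectors supported in $S$ this is a contraction with fixed point $\bar x$.
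\end{proof}

\subsection{Signals independent of the design}
The signal in Theorem \ref{thm:main}(c) depends on $A$. For typical signals this affects only the constant. Define
\[
s(x^*):=\max_{\theta>0}\ \theta^{-2}\sum_{i:\,|x_i^*|\le\theta}(x_i^*)^2\ \in[1,K].
\]
This equals $K$ if the $K$ nonzero entries have equal magnitude, and it is about $0.21K$ if they are independent Gaussians.

\begin{theorem}\label{thm:fixed}
Let $x^*$ be deterministic with $K$ nonzero entries, and let $b=Ax^*$. Suppose that $s:=s(x^*)\ge c_1K$ for a constant $c_1>0$, and that $\eta\to\infty$. Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $N\ge(1+\gamma)2\eta^2s\ell$, then w.h.p.\ $x^*$ is the only $K$-sparse $\eta$-fixed point.
\item[(b)] If $N\le(1-\gamma)2\eta^2s\ell$ and $N/(K\log p)\to\infty$, then w.h.p.\ some $\bar x\ne x^*$ with $K$ nonzero entries satisfies \eqref{eq:strict} for all $\lambda\ge2\|x^*\|_\infty$.
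\end{enumerate}
\end{theorem}
The proof is in Section \ref{app:fixed}. For $\eta=cL$, the threshold becomes $(2c^2p^2s(x^*)\log(p/K))^{1/3}$.

\section{GIST's convergence to the global minimizer}\label{sec:gist}
Section \ref{sec:pgm} shows that $\eta$ must stay bounded if $O(K\ell)$ samples are to suffice. Along dense directions, however, the curvature of $f$ can be as large as $L$. GIST deals with both regimes, because its iterates eventually become sparse and its line search then finds a bounded $\eta$. The next theorem is deterministic, and it uses $x^\circ$ and $\omega$ as defined before Lemma \ref{lem:rip}.

\begin{theorem}\label{thm:gist}
Let $\delta_{8K}\le1/25$, let $b\in\R^N$, and let $S^*$ be any set of size $K$. Run GIST with any $\lambda>0$ satisfying $\lambda\ge9\omega$, from any $x_0\in\R^p$.
\begin{enumerate}
\item[(a)] Every accumulation point $x$ is $K$-sparse and satisfies $\|x-x^\circ\|\le11\omega\sqrt K$.
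\item[(b)] If $\omega=0$ or $\min_{i\in S^*}|x_i^\circ|>11\omega$, then $x_t\to x^\circ$, and $x^\circ$ is a global minimizer of \eqref{eq:F}.
\item[(c)] If $b=Ax^\circ$, $x_0$ is $K$-sparse and $\lambda\ge2\|Ax_0-b\|$, then $\|x_t-x^\circ\|\le0.92^t\|x_0-x^\circ\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (P1) and (P2), the sequence is bounded, and all trial values of $\eta$ are below some $\eta_{\max}$. Let $x$ be an accumulation point. It is an $\eta$-fixed point for some $\eta$. By Lemma \ref{lem:rip}(a), the set $B=\{j:x_j\ne0\text{ or }|G_j(x)|=\lambda\}$ has at most $3K$ elements.

For all $x'$ in a neighborhood of $x$, all $j\notin B$ and all $\eta\le\eta_{\max}$, we have $|\eta x_j'+G_j(x')|<\lambda$. A trial point computed from $x'$ is therefore supported in $B$ together with the $K$ entries that the proximal mapping keeps. The union of these neighborhoods, over all accumulation points, contains $x_t$ for large $t$. So eventually all iterates and trial points are $4K$-sparse.

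From then on, the Barzilai--Borwein quotient is at most $1.04$, and each trial point $x^+$ satisfies
\[
F(x^+)\le F(x_t)-\tfrac12(\eta-1.04)\|x^+-x_t\|^2 .
\]
Thus \eqref{eq:ls} holds once $\eta\ge1.04/(1-\sigma)$, which gives $\eta_t\le1.04\rho/(1-\sigma)<2.2$. By (P2), every accumulation point is a $2.2$-fixed point. Lemma \ref{lem:rip}(b) gives $\|x-x^\circ\|\le11\omega\sqrt m$, and (a) follows.

Since also $\|x-x^\circ\|\ge\|x_M^\circ\|$, either hypothesis of (b) forces $x=x^\circ$. Starting GIST at a global minimizer and using $F(x_t)\le F(x_0)$ shows that $x^\circ$ is one too.

In (c), induction with (P3) shows that every trial point is a hard thresholding. The argument above then gives $\eta_t\in[0.96,2.2]$ for all $t$. For any $u\in\R^p$, it is known \cite{ZL} that
\[
\|H_K(u)-x^\circ\|\le\tfrac{1+\sqrt5}2\,\|(u-x^\circ)_{S^*\cup\supp H_K(u)}\| .
\]
Take $u=x_t+G(x_t)/\eta_t$, so that $u-x^\circ=(I-A^\top A/\eta_t)(x_t-x^\circ)$. For $|U|\le3K$ we have $\|I-\Gamma_U/\eta_t\|\le1-0.96/2.2$. The product of the two constants is below $0.92$.
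\end{proof}

\begin{corollary}\label{cor:gist}
There is an absolute constant $C$ such that, for each $\lambda>0$, GIST is w.h.p.\ globally successful if $N\ge CK\ell$. It is w.h.p.\ not globally successful if $N\le(1-\gamma)N^*(1)$ for a fixed $\gamma>0$.
\end{corollary}
\begin{proof}
The first claim follows from (G1) and Theorem \ref{thm:gist}(b). For the second, start at the point $\bar x$ given by Theorem \ref{thm:main}(c) with $\eta=1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
The ranking reported in \cite{NG} comes from the last inequality in \eqref{eq:fix}. It lets PGM reject local minimizers, and it is stronger the longer the step. PDCAs cannot reject any local minimizer. Plain PGM rejects all the spurious ones only beyond the cube-root threshold, while GIST does so with $O(K\log(p/K))$ samples.

Our negative results concern a fixed $\lambda$ and unfavorable initial points; they do not cover continuation in $\lambda$. We have not determined the exact constant for GIST, the thresholds for $K$ proportional to $p$, or their counterparts for the sparse robust regression of \cite{NG}.

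\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:rip}}\label{app:rip}
Put $n=G(x^\circ)$. Then $n_{S^*}=0$ and $A^\top Ah=G-n$. Let $z$ be the restriction of $x$ to $(S\cup S^*)^c$. By \eqref{eq:fix}, $z$ is supported in $E$, and
\[
0\le\langle h,G-n\rangle\le\lambda\|h_M\|_1-\lambda\|z\|_1+\omega(\|h_J\|_1+\|z\|_1).
\]
Let $D$ consist of the $\min\{K,|E|\}$ indices of $E$ with the largest $|x_j|$, and put $U=S\cup S^*\cup D$. Since $\omega\le\lambda/4$,
\[
\|z\|_1\le\tfrac43\|h_M\|_1+\tfrac13\|h_J\|_1\le1.4\sqrt K\,\|h_U\| .
\]
As in \cite{Can}, split the entries of $z$ outside $D$ into blocks of size $K$ in decreasing order of magnitude. The Euclidean norms of these blocks sum to at most $\|z\|_1/\sqrt K$. With $w:=(G-n)_U$ we obtain $\|w-h_U\|\le2.4\delta\|h_U\|$, and hence
\begin{equation}\label{eq:wh}
\|w-h_U\|\le3.2\,\delta\|w\| .
\end{equation}

Suppose that $\theta\ge4\omega$ and $\theta>0$. This holds whenever $D\ne\emptyset$, because then $\theta=\lambda$. We have
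\[
\|w\|^2\le m\theta^2+m\omega^2+|D|(\theta+\omega)^2\le(5\theta/4)^2(m+|D|).
\]
For $j\in D$, $|w_j-h_j|=|G_j+x_j-n_j|\ge3\theta/4$. So \eqref{eq:wh} gives $|D|\le29\delta^2(m+|D|)$, whence $|D|\le41\delta^2m<K$. Thus $D=E$, which proves (a). In particular $h$ is supported in $U$.

For (b), suppose first that $\theta\ge4\eta\omega$ and $\theta>0$. Then also $|w_j-h_j|=|x_j-n_j|\ge3\theta/(4\eta)$ for $j\in J$. Now \eqref{eq:wh} gives $m+|D|\le29\delta^2\eta^2(m+|D|)$. Hence $m=|D|=0$, so $w=0$ and $h=0$.

Otherwise $\theta<\lambda$ and $\theta\le4\eta\omega$. Then $x_{S^c}=0$ and $D=\emptyset$, so
\[
\|h\|\le\frac{\|w\|}{1-\delta}\le\frac{\sqrt{17m}\,\eta\omega}{0.9}\le5\eta\omega\sqrt m .\eqno\Box
\]

\subsection{Proof of Lemma \ref{lem:spec}}
Fix a small $\tau>0$. If $X\sim\chi^2_N/N$, Chernoff's bound gives $\Pr(\psi(X)\ge t)\le2e^{-Nt/2}$. Hence $\E e^{(1-\tau)N\psi(X)/2}\le2/\tau$. For an orthonormal pair $(u_1,u_2)$, the variables $X_i=\|Au_i\|^2$ are independent copies of $X$.

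For each $U$, take a $\tau$-net of the set of orthonormal pairs supported in $U$, with at most $(5/\tau)^{2k}$ elements. There are $e^{(2+o(1))K\ell}$ pairs in total. Since $Nv/2=2K\ell$, Markov's inequality shows that w.h.p.\ all of them satisfy
\[
\psi(X_1)+\psi(X_2)\le(1+2\tau)v .
\]
In particular $X_i=1+O(\sqrt v)$, and $X_i$ is bounded away from zero.

Approximate the two extreme eigenvectors of $\Gamma_U$ by a pair in the net. By (G1), $\alpha_U$ and $\beta_U$ differ from $X_1$ and $X_2$ by at most $2\tau\|\Gamma_U-I\|=O(\tau\sqrt v)$. On the relevant intervals $\psi'=O(\sqrt v)$. Thus $\psi(\alpha_U)+\psi(\beta_U)\le(1+O(\tau))v$, and $\tau$ was arbitrary. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:plant}}\label{app:plant}
The argument adapts quiet planting \cite{AC} and the overlap computation of \cite{MNSZ}. Concentration then improves an estimate that is accurate only in the exponent, as in \cite{Fr}.

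Let $P$ be the law of $A$. Let $Q_{J,M}$ be the law with independent rows $\mathcal N(0,\Gamma^{J,M}/N)$, and let $Q$ be its average over uniformly random $(J,M)$. Talagrand's inequality \cite{Tal} states that some coupling of $A\sim P$ and $A'\sim Q$ satisfies $\E\|A-A'\|_F^2\le2\,{\rm KL}(Q\|P)/N$. We then draw $(J,M)$ from its conditional law given $A'$. It remains to prove that ${\rm KL}(Q\|P)=O(K\sqrt\ell)$.

By symmetry we may fix $(J,M)$ and write
\[
{\rm KL}(Q\|P)=\E\log\E'\,\frac{dQ_{J',M'}}{dP}.
\]
Here $\E$ is taken under $Q_{J,M}$, and $\E'$ over a uniformly random $(J',M')$. Let $V=J\cup M$. Under $Q_{J,M}$, the columns outside $V$ are distributed as under $P$ and are independent of those in $V$. By Jensen's inequality, averaging over them inside the logarithm gives an upper bound.

This replaces $dQ_{J',M'}/dP$ by the density ratio $\Lambda_\pi$ of the marginals on the columns in $B=(J'\cup M')\cap V$. That ratio depends only on the pattern $\pi=(J'\cap V,M'\cap V)$. There are at most $3^{2K}$ patterns, and each has probability at most $(2K/p)^{|B|}$. Therefore
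\begin{equation}\label{eq:KL}
{\rm KL}(Q\|P)\le2K\log3+\E\max_\pi\big(\log\Lambda_\pi-|B|\log(p/2K)\big).
\end{equation}

\emph{Means.} By Gibbs' inequality, $\E\log\Lambda_\pi$ is at most the divergence between the marginals of $Q_{J,M}$ and $P$ on $B$. This divergence equals $\frac N2\tr\psi(\Gamma_{BB}^{J,M})$.

Put $X=\Sigma-I$ and $\varphi(t)=\psi(1+t)$. Since $\varphi$ is convex with $\varphi(0)=0$, we have $\varphi(w^\top Xw)\le w^\top\varphi(X)w$ for $\|w\|\le1$. Let $W_B$ consist of the rows of $W$ indexed by $B$. Sum the inequality over $w=W_B^\top u$, where $u$ runs through an orthonormal eigenbasis of $W_BXW_B^\top$. This gives
\[
\tr\psi(\Gamma^{J,M}_{BB})\le\tr\big(\varphi(X)W_B^\top W_B\big)
=\frac{\psi(\alpha)+\psi(\beta)}2\Big(\frac{|B\cap J|}{k_1}+\frac{|B\cap M|}{k_2}\Big).
\]
The equality holds because $W_B^\top W_B$ is diagonal and $X$ has eigenvectors $(1,\pm1)/\sqrt2$. By the hypothesis of the lemma, $\E\log\Lambda_\pi\le|B|\log(p/2K)$.

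\emph{Fluctuations.} Since $\psi(\alpha)+\psi(\beta)\le v=O(1)$, both $\alpha$ and $\beta$ are $1+O(\sqrt v)$ and bounded away from zero. So $I-(\Gamma^{J',M'}_{BB})^{-1}$ has rank at most two and norm $O(\sqrt v)$. Up to an additive constant, $\log\Lambda_\pi$ is thus a linear combination of two $\chi^2_N$ variables with coefficients $O(\sqrt v)$. By Bernstein's inequality,
\[
\E\max_\pi(\log\Lambda_\pi-\E\log\Lambda_\pi)=O\big(\sqrt v(\sqrt{NK}+K)\big)=O(K\sqrt\ell).
\]
Inserting both estimates in \eqref{eq:KL} completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
Let $S^*=\supp x^*$. All estimates below hold w.h.p.

(a) By (G1), $\delta:=\delta_{2K}=O(1/\eta)$. Suppose that $x\ne x^*$ is a $K$-sparse $\eta$-fixed point. Use \eqref{eq:not}, and put $U=S\cup S^*$ and $g=G_M$. Then $h_U=\Gamma_U^{-1}G_U$, so $g\ne0$. We have $\Gamma_U^{-1}=2I-\Gamma_U+O(\delta^2)$. Applying (G2) with the projector onto the range of $A_{S^*}$ gives
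\[
\theta\sqrt m\le\eta\|h_J\|\le\eta\big(\|A_J^\top A_{S^*}\|+O(\delta^2)\big)\|g\|
\le\Big(\sqrt{\tfrac{m}{(1+\gamma)s}}+o(1)\Big)\|g\| .
\]
Since $\|g\|\le\theta\sqrt m$, this shows first that $m\ge s$, and then that $\|g\|^2\ge(1+\gamma-o(1))s\theta^2$.

On the other hand, $h_M=x^*_M$, so $\|x_M^*-g\|\le2\delta\|g\|$. On the indices of $M$ with $|x_i^*|\le(1+\sqrt\delta)\theta$, the definition of $s$ bounds the norm of $g$ by $(1+\sqrt\delta)\theta\sqrt s+2\delta\|g\|$. On the other indices, $|g_i|\le\theta\le|x_i^*-g_i|/\sqrt\delta$, so there $g$ has norm at most $2\sqrt\delta\|g\|$. Hence $\|g\|^2\le(1+o(1))s\theta^2$, a contradiction.

(b) Let $\theta$ attain the maximum defining $s$; it is one of the $|x^*_i|$. Put
\[
M=\{i\in S^*:|x_i^*|\le\theta\},\qquad C=S^*\setminus M,\qquad y=x_M^* .
\]
Then $\|y\|^2=s\theta^2$ and $m:=|M|\ge c_1K$. Let $\Pi$ project onto the orthogonal complement of the range of $A_C$. Put $w=\Pi A_My$ and $e=w/\|w\|$, so that $\|w\|=(1+o(1))\|y\|$.

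Given $A_{S^*}$, the numbers $\zeta_j=\langle a_j,e\rangle$ for $j\notin S^*$ are independent $\mathcal N(0,1/N)$. Let $J$ index the $m$ largest. Then $\min_{j\in J}\zeta_j\ge(1-o(1))\sqrt{2\ell/N}$ and $\|\zeta_J\|^2=O(K\ell/N)=o(1)$. Let $\bar x$ minimize $f$ over vectors supported in $S=C\cup J$, and let $r=b-A\bar x$.

\emph{Coefficients on $J$.} Write $\Pi A_J=e\zeta_J^\top+Z$. Given $A_{S^*}$ and $\zeta$, the matrix $Z$ is Gaussian in a subspace of dimension $N-|C|-1$ orthogonal to $e$. With $H=(Z^\top Z)^{-1}=I+O(\sqrt{K/N})$, the Sherman--Morrison formula gives
\[
\bar x_J=\frac{\|w\|\,H\zeta_J}{1+\zeta_J^\top H\zeta_J}.
\]
The component of $H\zeta_J$ orthogonal to $\zeta_J$ has norm $O(\sqrt{K/N})\|\zeta_J\|$, and its direction is uniform by rotational invariance. Its entries are therefore $O(\sqrt{(\log p)/N})\|\zeta_J\|=o(\sqrt{\ell/N})$. Consequently
\[
\min_{j\in J}\bar x_j\ge(1-o(1))\,\theta\sqrt{2s\ell/N}\ge(1+\gamma/3)\,\theta/\eta,\qquad\|\bar x_J\|=o(\|y\|).
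\]

\emph{Coefficients on $C$.} We have $\bar x_C-x_C^*=\Gamma_C^{-1}A_C^\top(A_My-A_J\bar x_J)$. Given $A_C$, the pair $(J,\bar x_J)$ depends only on $\Pi A$. So this vector is conditionally a centered Gaussian with covariance $(\|y\|^2+\|\bar x_J\|^2)\Gamma_C^{-1}/N$. Its entries are $O(\theta\sqrt{K(\log p)/N})=o(\theta)$. Thus $|\bar x_i|\ge(1-o(1))\theta$ on $C$.

\emph{Gradient.} We have $\langle A_My,r\rangle=\|r\|^2\le\|w\|^2$. Hence $A_M^\top r$ equals $y\|r\|^2/\|y\|^2$ plus $(I-yy^\top/\|y\|^2)A_M^\top r$. The matrix $A_M(I-yy^\top/\|y\|^2)$ is independent of $r$, so the second term has entries $O(\|r\|\sqrt{(\log p)/N})=o(\theta)$. For $j\notin S\cup S^*$, we have $|\zeta_j|\le2\sqrt{(\log p)/N}$, and $a_j-\zeta_je$ is independent of $r$ given $A_{S^*}$ and $\zeta$. So $\langle a_j,r\rangle=o(\theta)$ uniformly in $j$. Altogether $\|G(\bar x)\|_\infty\le(1+o(1))\theta$, and \eqref{eq:strict} follows. \hfill$\Box$

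\end{document}
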